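\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtcolorbox{problemBox}{colback=white,colframe=black,boxrule=0.5pt}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MM}{\textsc{Minimax-AlmostStable-sri}}
\newcommand{\KM}{$k$-\textsc{Max-AlmostStable-sri}}
\newcommand{\SAT}{\textsc{(2,2)-e3-sat}}
\newenvironment{claimproof}[1]{\begin{proof}[Proof of Claim \ref{#1}]\renewcommand{\qedsymbol}{$\blacksquare$}}{\end{proof}}

\begin{document}

\title{The Approximation Threshold of\\ Minimax Almost-Stable Roommates}
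\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a {\sc Stable Roommates} instance has no stable matching, one can ask for a matching that minimises the largest number of blocking pairs containing any one agent. Let $\OPT$ denote this minimum. Glitzner and Manlove proved that deciding whether $\OPT\leq 1$ is {\sf NP}-complete for strict preference lists of length at most 10, and also for complete lists. This excludes approximation ratios below 2, and they conjectured that constant and logarithmic ratios are out of reach as well.

We widen their gap as far as the list length allows. Their local-search algorithm shows that $\OPT\leq\lfloor d/2\rfloor$ when lists have length at most $d$. We prove that, for every fixed $d\geq4$, it is {\sf NP}-hard to distinguish $\OPT\leq1$ from $\OPT=\lfloor d/2\rfloor$. Hence, unless ${\sf P}={\sf NP}$, the best polynomial-time approximation ratio is exactly $\lfloor d/2\rfloor$, and intractability begins exactly at length 4. For $n$ agents with complete lists and any fixed $\varepsilon\in(0,1)$, it is {\sf NP}-hard to distinguish $\OPT\leq 1$ from $\OPT>n^{1-\varepsilon}$, which proves the conjecture. In contrast, we achieve the ratio $n/\log^c n$ in quasi-polynomial time for every constant $c$. We also show that the largest possible value of $\OPT$ is exactly $\lfloor (n-1)/2\rfloor$; the previous lower bound was logarithmic.
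\end{abstract}

\section{Introduction}

\subsection{Motivation}

In the {\sc Stable Roommates} problem with incomplete lists ({\sc sri}), every agent ranks some of the other agents, and we wish to form pairs so that no two agents would both rather be with each other. Two agents who would are a \emph{blocking pair}. Gale and Shapley \cite{gs} observed that blocking pairs can be unavoidable, and Irving \cite{irving} showed how to recognise this efficiently. A central planner who faces such an instance must still return a matching, and so must decide who bears the instability.

Glitzner and Manlove \cite{gm} proposed to judge a matching by the agent who is in the most blocking pairs, and to make this number as small as possible. We write $\OPT$ for the optimal value. Their main theorem for {\sc sri} says that it is {\sf NP}-complete to decide whether $\OPT\leq 1$, even if no agent ranks more than ten others.

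For a planner, this theorem leaves considerable room for hope. A guarantee of two or three blocking pairs per agent might serve almost as well as a guarantee of one, and nothing in the theorem prevents an efficient algorithm from delivering it whenever $\OPT\leq1$. Moreover, the worst instances in \cite{gm} have $\OPT=\log_3 n$, where $n$ is the number of agents. The only general algorithm in that paper, however, allows an agent to block with about half of its list. Apart from an initial test for a stable matching, it chooses which pairs to sacrifice without looking at the rankings. Can a more careful algorithm do substantially better?

\subsection{Our Contributions}

Unless ${\sf P}={\sf NP}$, for lists of bounded length no efficient algorithm improves on that guarantee at all. All of our results concern strict preferences.

\begin{enumerate}
\item \textbf{The exact threshold for bounded lists.} For every fixed $d\geq 4$ and lists of length at most $d$, it is {\sf NP}-hard to distinguish $\OPT\leq1$ from $\OPT=\lfloor d/2\rfloor$ (Theorem \ref{thm:bounded}). No larger value of $\OPT$ is possible, so the approximation threshold is exactly $\lfloor d/2\rfloor$. It also follows that, for fixed $k\geq1$ and $d$, deciding whether $\OPT\leq k$ is {\sf NP}-complete if $d\geq2k+2$ and trivial otherwise. For $k=1$ this lowers the list length in the theorem of \cite{gm} from 10 to 4.

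\item \textbf{A nearly linear gap for complete lists.} For every fixed $\varepsilon\in(0,1)$, it is {\sf NP}-hard to distinguish $\OPT\leq1$ from $\OPT>n^{1-\varepsilon}$ (Theorem \ref{thm:unbounded}). The previous inapproximability bound was 2.

\item \textbf{A limit to further hardness.} For every integer $r$ with $1\leq r\leq n$, an $(n/r)$-approximation can be found in time $n^{O(r^3\log n)}$ (Theorem \ref{thm:qp}). So the preceding gap cannot be raised to $n/\log^c n$ for a constant $c$, unless every problem in {\sf NP} can be solved in quasi-polynomial time.

\item \textbf{The exact worst case.} The largest value of $\OPT$ is $\lfloor(n-1)/2\rfloor$ over instances with $n\geq3$ agents, and $\lfloor d/2\rfloor$ over instances with lists of length at most $d\geq2$ (Theorem \ref{thm:worst}).
\end{enumerate}

These results answer both questions at the end of \cite{gm}. The first comes with the conjecture that no constant or logarithmic ratio is achievable in polynomial time, which we confirm assuming ${\sf P}\neq{\sf NP}$. The second conjectures that the problem is intractable for $d\leq7$, and that $\OPT\leq1$ in this range. The intractability holds, already for $d=4$. The bound on $\OPT$ fails for an instance with five agents.

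Our starting point is an instance with $2k+1$ agents and cyclic preferences, in which an unmatched agent is always in at least $k$ blocking pairs, although removing any one agent leaves a stable matching. It gives a gadget that costs nothing when a constraint is met and costs $k$ when it is violated. The main difficulty is that its lists already have length $2k$, so that for $d=2k$ there is no room to attach it to anything. We delete two acceptable pairs from each copy, and connect the copies so that each lost pair is compensated from outside.

\subsection{Structure of the Paper}

Section \ref{sec:background} contains definitions and earlier work. Section \ref{sec:structure} introduces the cyclic instance and determines the worst-case value of $\OPT$. The two reductions are in Section \ref{sec:hard}, and the approximation results are in Section \ref{sec:approx}. Section \ref{sec:conclusion} compares old and new bounds and lists remaining questions.

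\section{Background}
\label{sec:background}

\subsection{Formal Definitions}

\begin{definition}[{\sc sri} Instance]
An {\sc sri} instance $I=(A,\succ)$ consists of a set $A$ of $n$ agents and, for each $v\in A$, a strict ranking $\succ_v$ of a subset of $A\setminus\{v\}$, called the \emph{list} of $v$. We require that $u$ is on the list of $v$ exactly when $v$ is on the list of $u$, and then call $\{u,v\}$ \emph{acceptable}. We write $E$ for the set of acceptable pairs and $d_v$ for the length of the list of $v$. The lists are \emph{complete} if all pairs are acceptable.
\end{definition}

We display lists from the most preferred entry to the least preferred one. Every agent prefers every entry of its list to being unmatched.

\begin{definition}[Matchings and Blocking Pairs]
A \emph{matching} $M$ is a set of disjoint acceptable pairs, and $M(v)$ is the partner of $v$, with $M(v)=v$ if $v$ is unmatched. An agent $u$ \emph{wants} $v$ in $M$ if $v$ is on the list of $u$ and $v\succ_u M(u)$. Two agents who want each other form a \emph{blocking pair}. We write $bp(M)$ for the set of blocking pairs and $bp_v(M)$ for those that contain $v$, and we call $M$ \emph{stable} if $bp(M)=\varnothing$. Finally,
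\[
\beta(M)=\max_{v\in A}|bp_v(M)| \qquad\text{and}\qquad \OPT(I)=\min_M\beta(M).
\]
\end{definition}

An unmatched agent blocks with every agent who wants it. We will use this repeatedly. The following two problems were introduced in \cite{gm}.

\begin{problemBox}
\MM\\
\textbf{Input:} An {\sc sri} instance $I$.\\
\textbf{Output:} A matching $M$ with $\beta(M)=\OPT(I)$.
\end{problemBox}

\begin{problemBox}
\KM\\
\textbf{Input:} An {\sc sri} instance $I$.\\
\textbf{Question:} Is $\OPT(I)\leq k$?
\end{problemBox}

A \emph{$\rho$-approximation} is a matching $M$ with $\beta(M)\leq\rho\cdot\OPT(I)$. Our reductions start from the following problem, which is {\sf NP}-complete \cite{bks}.

\begin{problemBox}
\SAT\\
\textbf{Input:} A CNF formula $B$ with three literals per clause, in which each of the two literals of each variable occurs exactly twice.\\
\textbf{Question:} Is $B$ satisfiable?
\end{problemBox}

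An \emph{occurrence} is a position in a clause. A formula with $\nu$ variables has $4\nu$ occurrences and $4\nu/3$ clauses.

We use three classical polynomial-time algorithms. The Gale--Shapley algorithm finds a stable matching whenever the graph $(A,E)$ is bipartite \cite{gs,gi}. Irving's algorithm finds a stable matching of an {\sc sri} instance or reports that there is none \cite{irving,gi}. Edmonds' algorithm finds a maximum-weight matching in a graph \cite{edmonds}. Logarithms have base 2 unless stated otherwise.

\subsection{Related Work}

The closest work is that of Glitzner and Manlove \cite{gm}. They prove that \KM\ is {\sf NP}-complete for $k=1$ with lists of length at most 10 or complete lists (Theorems 4.1 and 4.2 there). They extend this to every fixed $k$ using gadgets of $3^{k+1}$ mutually acceptable agents (Theorem 4.6). They also give an approximation algorithm based on locally maximal cuts (Theorem 6.2). Its guarantee is stated as $\lceil d/2\rceil$, but the same argument yields $\lfloor d/2\rfloor$, and hence an exact algorithm for $d\leq3$. Glitzner, Kwanashie and Manlove \cite{gkm} already attribute tractability for $d\leq3$ to that line of work. We do not claim either of these upper bounds as new. The paper \cite{gm} also treats maximum-cardinality matchings in bipartite instances, which we do not consider.

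The total number of blocking pairs has been studied for longer. Abraham, Bir\'o and Manlove \cite{abm} showed that it is {\sf NP}-hard to approximate within $n^{1/2-\varepsilon}$, and Bir\'o, Manlove and McDermid \cite{bmm12} showed that it is {\sf NP}-hard to minimise for lists of length at most 3. A gap in the total need not produce a gap for any one agent, so these results do not transfer directly. Other relaxations protect a designated set of agents \cite{gkm}, or ignore a blocking pair unless both agents gain many ranks; see Hegarty \cite{hegarty}.

Several ingredients of our proofs have precedents. Cyclic preference lists are classical, with the three-agent case going back to \cite{gs}, and a variant appears in the lower bound presented in \cite{hegarty}. Attaching an unsolvable instance to force an agent to be matched is a standard device that is used in \cite{gm,gkm}. Even cycles as variable gadgets, and clause agents who select a literal by accepting their last choice, follow Bir\'o, Manlove and Mittal \cite{bmm10}. Amplifying a conflict through many parallel connectors follows \cite[Theorem 6.3]{gm}. The algorithm of Section \ref{sec:qp} borrows the principle of the container method of Kleitman and Winston \cite{kw}, which is to order questions so that one of the two answers is rare.

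\section{Worst-Case Instability}
\label{sec:structure}

\subsection{Preliminary Results}

For completeness, we first prove the upper bound in the form that we need.

\begin{prop}[{cf.\ \cite[Theorem 6.2]{gm}}]
\label{prop:cut}
Given an {\sc sri} instance, one can find in polynomial time a matching $M$ with $|bp_v(M)|\leq\lfloor d_v/2\rfloor$ for every agent $v$.
\end{prop}
\begin{proof}
Split the agents into two sides arbitrarily. While some agent has more than half of its list on its own side, move it to the other side. Each move increases the number of acceptable pairs that cross between the sides, so there are at most $|E|$ moves. Let $M$ be a stable matching of the bipartite instance formed by the crossing pairs. Then $v$ can only block with acceptable agents on its own side, and there are at most $\lfloor d_v/2\rfloor$ of them.
\end{proof}

Next, lists can be completed without affecting the optimal value.

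\begin{lemma}
\label{lem:complete}
Number the agents of an instance $I$, and let $I'$ be obtained by appending to every list all missing agents in increasing order. Then $\OPT(I')=\OPT(I)$.
\end{lemma}
\begin{proof}
Let $M'$ be a matching of $I'$ and let $M=M'\cap E$. If $u$ wants $v$ in $M$ with respect to $I$, then $u$ also wants $v$ in $M'$, because the appended entries come last. Thus $\OPT(I)\leq\OPT(I')$.

Conversely, adding a pair to a matching creates no blocking pair, so $I$ has an optimal matching $M$ that is inclusion-maximal. Let $u_1,u_2,\dots$ be its unmatched agents in increasing order. No two of them are acceptable in $I$. Let $M'=M\cup\{\{u_1,u_2\},\{u_3,u_4\},\dots\}$, possibly leaving the last agent unmatched. A pair in $E$ that blocks $M'$ also blocks $M$. A blocking pair outside $E$ would have to be some $\{u_i,u_j\}$ with $i<j$. But the partner of $u_i$ is $u_{i-1}$ or $u_{i+1}$, so $u_i$ does not want $u_j$. Thus $\OPT(I')\leq\OPT(I)$.
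\end{proof}

\subsection{Carousels}

\begin{definition}[Carousel]
For $k\geq1$, the \emph{carousel} $Z_k$ has agents $a_0,a_1,\dots,a_{2k}$ and lists
\[
a_i:\ a_{i+1}\ \ a_{i+2}\ \ \dots\ \ a_{i+2k},
\]
where indices are taken modulo $2k+1$.
\end{definition}

\begin{lemma}
\label{lem:carousel}
The carousel $Z_k$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $v,u,w$ are distinct agents and $v$ prefers $u$ to $w$, then $w$ prefers $v$ to $u$.
\item After any one agent is removed, the others have a perfect stable matching in which every pair has the form $\{a_i,a_{i+k}\}$.
\item Suppose that an instance contains a copy of $Z_k$, possibly with further entries inserted into its lists. If a matching $M$ pairs no agent of the copy with an agent outside it, then $\beta(M)\geq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By rotational symmetry, let $v=a_0$, $u=a_i$ and $w=a_j$ with $0<i<j\leq 2k$. The list of $a_j$ reaches $a_0$ before $a_1,\dots,a_{j-1}$.

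(b) By symmetry, remove $a_0$, and match $a_i$ with $a_{i+k}$ for $1\leq i\leq k$. In terms of the original lists, every agent gets its $k$th or $(k+1)$st choice, and so wants only agents of rank at most $k$. The ranks that two agents give each other sum to $2k+1$, so no pair blocks.

(c) The copy has an odd number of agents, so one of them, $v$, is unmatched. The other $2k$ agents fall into matched pairs and unmatched singletons, which make at least $k$ groups in total. Each singleton wants $v$. By (a), so does the member of each pair that $v$ ranks lower. Hence $|bp_v(M)|\geq k$.
\end{proof}

\begin{theorem}
\label{thm:worst}
For $d\geq2$, the largest value of $\OPT$ over instances with lists of length at most $d$ is $\lfloor d/2\rfloor$. For $n\geq3$, the largest value over instances with $n$ agents is $\lfloor(n-1)/2\rfloor$, and it is attained with complete lists.
\end{theorem}
\begin{proof}
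Proposition \ref{prop:cut} gives both upper bounds. By Lemma \ref{lem:carousel}(c), we have $\OPT(Z_k)\geq k$. Take $k=\lfloor d/2\rfloor$ for the first statement and $k=\lfloor(n-1)/2\rfloor$ for the second. If $n$ is even, add an agent with an empty list and apply Lemma \ref{lem:complete}.
\end{proof}

In particular, $Z_2$ has five agents, lists of length 4, and $\OPT=2$.

\section{Computational Intractability Results}
\label{sec:hard}

We begin with complete lists, where carousels can be used unchanged. Section \ref{sec:open} then adapts the carousel to a tight bound on the list length, and Section \ref{sec:bounded} proves our main theorem.

\subsection{Hardness for Complete Preference Lists}

\begin{theorem}
\label{thm:unbounded}
For every fixed $\varepsilon\in(0,1)$, it is {\sf NP}-hard to distinguish {\sc sri} instances with $\OPT\leq1$ from those with $\OPT>n^{1-\varepsilon}$, even if all lists are complete.
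\end{theorem}
\begin{proof}
Let $B$ be an instance of \SAT\ with $\nu$ variables, and put $k=(15\nu)^{\lceil1/\varepsilon\rceil}$. We build an instance $J$.

The \textbf{variable gadget} of a variable $x$ has agents $p_{x,t}$, $s_{x,t}$ and $s_{\bar x,t}$ for $1\leq t\leq 2k+1$. For a literal $\lambda\in\{x,\bar x\}$, we call the agents $s_{\lambda,t}$ the \emph{signals} of $\lambda$. If $\omega$ and $\omega'$ are the two occurrences of $\lambda$, the lists are
\begin{align*}
p_{x,t}&:\ s_{x,t}\ \ s_{\bar x,t}\\
s_{\lambda,t}&:\ p_{x,t}\ \ c_\omega\ \ c_{\omega'}.
\end{align*}

The \textbf{clause gadget} of a clause $C$ with occurrences $\omega_1,\omega_2,\omega_3$ contains a copy of $Z_k$, one of whose agents we call $w_C$. It also contains two agents $c_\omega$ and $c'_\omega$ for each $\omega\in\{\omega_1,\omega_2,\omega_3\}$. If $\lambda$ is the literal at $\omega$, the lists are
\begin{align*}
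w_C&:\ c_{\omega_1}\ \ c_{\omega_2}\ \ c_{\omega_3}\ \ (\text{its list in }Z_k)\\
c_\omega&:\ c'_\omega\ \ s_{\lambda,1}\ \ \dots\ \ s_{\lambda,2k+1}\ \ w_C\\
c'_\omega&:\ c_\omega.
\end{align*}
The other agents of the carousel keep their lists.

\begin{claim}
\label{cl:Jyes}
If $B$ is satisfiable, then $\OPT(J)\leq1$.
\end{claim}
\begin{claimproof}{cl:Jyes}
Fix a satisfying assignment, and match each $p_{x,t}$ with $s_{\lambda,t}$, where $\lambda$ is the true literal of $x$. In each clause $C$, select one occurrence $\omega$ of a true literal and match $c_\omega$ with $w_C$. Match the other two $c$-agents of the clause with their first choices. Match the rest of the carousel as in Lemma \ref{lem:carousel}(b).

No pair within a carousel blocks, since $w_C$ wants nobody there. An unselected $c_\omega$ has its first choice. A selected $c_\omega$ does not block with a signal, because the signals of true literals have their first choices. The only possible blocking pairs are therefore $\{c_\omega,c'_\omega\}$ for selected $\omega$, and $\{p_{x,t},s_{\lambda,t}\}$ for the false literal $\lambda$ of $x$. These pairs are disjoint.
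\end{claimproof}

\begin{claim}
\label{cl:Jno}
If $\OPT(J)<k$, then $B$ is satisfiable.
\end{claim}
\begin{claimproof}{cl:Jno}
Let $\beta(M)<k$. By Lemma \ref{lem:carousel}(c), each $w_C$ is matched with some $c_\omega$. Call the literal $\lambda$ at $\omega$ \emph{selected}. The agent $c_\omega$ wants all signals of $\lambda$, so at most $k-1$ of them are unmatched. At most one is matched with the $c$-agent of the other occurrence of $\lambda$. Hence at least $k+1$ signals of $\lambda$ are matched with $p$-agents. A variable has only $2k+1$ such agents, so its two literals cannot both be selected. Making all selected literals true satisfies $B$.
\end{claimproof}

The number of agents is
\[
n=3\nu(2k+1)+\tfrac{4\nu}{3}(2k+7)\leq 15\nu k\leq k^{1+\varepsilon}.
\]
Thus $n^{1-\varepsilon}\leq k^{1-\varepsilon^2}<k$, and $J$ has polynomial size for fixed $\varepsilon$. Finally, Lemma \ref{lem:complete} makes the lists complete without changing $n$ or $\OPT$.
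\end{proof}

\subsection{Open Carousels}
\label{sec:open}

Throughout this subsection, $k\geq2$. To connect carousels without exceeding list length $2k$, we must first delete some of their pairs.

\begin{definition}[Open Carousel]
An \emph{open carousel} $K$ within an instance is a copy of $Z_k$ from which the pairs $\{a_{2k},a_0\}$ and $\{a_0,a_1\}$ have been deleted. Its \emph{hub} is $h(K)=a_0$, its \emph{inlet} is $e(K)=a_1$, and its \emph{outlet} is $o(K)=a_{2k}$. The remaining $2k-2$ agents are \emph{inner}. Agents not in $K$ are \emph{external}, and may be inserted into the lists of $K$ as follows:
\begin{itemize}
\item inner agents rank no external agent;
\item the inlet ranks one external agent, in last place;
\item the hub and the outlet may rank external agents in any position.
\end{itemize}
\end{definition}

Within $K$, the hub ranks $2k-2$ agents, the inlet and the outlet rank $2k-1$ each, and the inner agents rank $2k$. An agent of $K$ is \emph{matched inside} if it has a partner in $K$, and \emph{matched outside} if it has an external partner. The next lemma describes what remains of Lemma \ref{lem:carousel}(c).

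\begin{lemma}
\label{lem:unmatched}
Let $K$ be an open carousel and let $M$ be a matching with $\beta(M)<k$.
\begin{enumerate}[label=(\alph*)]
\item If the hub is not matched inside, then at least $k-1$ inner agents want it. In particular, if the hub is unmatched, then no external agent wants it.
\item The outlet is matched.
\item If the inlet is unmatched, then the outlet is matched outside or no external agent wants the inlet.
\item If an inner agent is unmatched, then the hub and the outlet are matched outside, and the inlet is not.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v\in K$ be an agent that is not matched inside. We group agents of $K\setminus\{v\}$ into \emph{blocks}. Each pair of $M$ within $K$ is a block, each unmatched agent is a block, and the inlet is a block if it is matched outside. The only agents of $K\setminus\{v\}$ that can lie in no block are the hub and the outlet, when they are matched outside.

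The \emph{witness} of a block is the member that $v$ ranks lowest in the original carousel $Z_k$. A witness wants $v$, provided that its pair with $v$ has not been deleted. For a block of two agents this is Lemma \ref{lem:carousel}(a), for an unmatched agent it is clear, and for the inlet it holds because its external partner is its last choice.

(a) Let $v$ be the hub. Consider the blocks that contain an inner agent but not the outlet. They cover at least $2k-3$ inner agents, so there are at least $k-1$ of them. None has the inlet as its witness, because the inlet is the hub's first choice in $Z_k$. So their witnesses are inner agents, and they all want $v$. If $v$ is unmatched, an external agent wanting $v$ would give $|bp_v(M)|\geq k$.

(b) Suppose that the outlet $v$ is unmatched. The blocks that meet $\{a_1,\dots,a_{2k-1}\}$ cover these $2k-1$ agents, so there are at least $k$ of them. None has the hub as its witness, because the hub is the outlet's first choice in $Z_k$. So $|bp_v(M)|\geq k$, a contradiction.

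(c) Suppose that the inlet $v$ is unmatched and that the outlet is not matched outside. The blocks that avoid the hub cover all but at most one of the $2k-1$ agents $a_2,\dots,a_{2k}$. There are thus at least $k-1$ of them, and their witnesses want $v$. Hence no external agent can want $v$.

(d) Let $v$ be an unmatched inner agent. All witnesses want $v$, so there are at most $k-1$ blocks. They cover at most $2k-2$ agents, and therefore the hub and the outlet are both matched outside. If the inlet were matched outside too, it would form one block and the other $2k-3$ inner agents would form at least $k-1$ more, which is too many.
\end{proof}

Parity now gives three rules for how an open carousel interacts with the rest of the instance.

\begin{lemma}
\label{lem:rules}
Let $K$ be an open carousel and let $M$ be a matching with $\beta(M)<k$.
\begin{enumerate}[label=(R\arabic*)]
\item If neither the hub nor the inlet is matched outside, and each is wanted by an external agent, then the outlet is matched outside.
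\item If the hub and the inlet are both matched outside, then so is the outlet.
\item Suppose that either the inlet and the outlet are both matched outside, or neither is and an external agent wants the inlet. Then the hub is not matched inside.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that one of the rules fails. In each case, exactly zero or two agents of $K$ are matched outside. Since $K$ has $2k+1$ agents, some $v\in K$ is unmatched. We apply Lemma \ref{lem:unmatched}. By part (b), $v$ is not the outlet. The outlet is not matched outside if (R1) or (R2) fails, and the hub is not matched outside if (R3) fails. So by part (d), $v$ is not inner. It remains to exclude the hub and the inlet.

For (R1), parts (a) and (c) exclude them. For (R2), both are matched by hypothesis. For (R3), the hub is matched inside, and the inlet is either matched outside or excluded by part (c).
\end{proof}

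\subsection{Hardness for Bounded Preference Lists}
\label{sec:bounded}

\begin{theorem}
\label{thm:bounded}
For every fixed $d\geq4$, it is {\sf NP}-hard to distinguish instances with $\OPT\leq1$ from instances with $\OPT=\lfloor d/2\rfloor$, among {\sc sri} instances with lists of length at most $d$.
\end{theorem}
\begin{proof}
Let $k=\lfloor d/2\rfloor\geq2$, and let $B$ be an instance of \SAT\ with $\nu$ variables. We first build a \emph{core} instance $D$ that encodes $B$, provided that certain agents called \emph{anchors} are matched. We then use open carousels to enforce this proviso.

\medskip\noindent\textbf{The core.}
The \textbf{variable gadget} of a variable $x$ is a cycle consisting of $4k$ anchors $g_1,\dots,g_{4k}$ and $4k$ signals $s_1,\dots,s_{4k}$, with indices modulo $4k$. We divide the signals into four sets $S_\omega$ of size $k$, one for each occurrence $\omega$ of $x$ or $\bar x$. The lists are
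\begin{align*}
g_t&:\ s_t\ \ s_{t+1}\\
s_t&:\ g_t\ \ q_\omega\ \ g_{t-1} &&\text{if $s_t\in S_\omega$ and the literal at $\omega$ is $x$,}\\
s_t&:\ g_{t-1}\ \ q_\omega\ \ g_t &&\text{if $s_t\in S_\omega$ and the literal at $\omega$ is $\bar x$.}
\end{align*}
The cycle has two perfect matchings. The one with pairs $\{s_t,g_t\}$ represents $x$ being true, and the one with pairs $\{s_t,g_{t-1}\}$ represents $x$ being false. In either, the signals in $S_\omega$ have their first choices if the literal at $\omega$ is true, and their last choices otherwise.

The \textbf{clause gadget} of a clause with occurrences $\omega_1,\omega_2,\omega_3$ has five agents. Their lists are as follows, with each set $S_\omega$ in any order:
\begin{align*}
q_{\omega_1}&:\ p\ \ S_{\omega_1} & p&:\ q_{\omega_1}\ \ q_{\omega_2}\\
q_{\omega_2}&:\ p\ \ p'\ \ S_{\omega_2} & p'&:\ q_{\omega_3}\ \ q_{\omega_2}\\
q_{\omega_3}&:\ p'\ \ S_{\omega_3}
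\end{align*}

\begin{claim}
\label{cl:core}
If $B$ is satisfiable, then $D$ has a matching $M$ that matches all anchors and has $\beta(M)\leq1$. If $D$ has a matching $M$ that matches all anchors and has $\beta(M)<k$, then $B$ is satisfiable.
\end{claim}
\begin{claimproof}{cl:core}
Given a satisfying assignment, use the corresponding perfect matching in each cycle. In each clause, leave $q_\omega$ unmatched for one occurrence $\omega$ of a true literal, and match the other two $q$-agents with $p$ and $p'$. No signal blocks with a $q$-agent: a matched $q$-agent wants no signal, and the signals ranked by an unmatched one have their first choices. Within a cycle, each agent is in only one acceptable pair outside $M$. Within a clause gadget, if $q_{\omega_2}$ is unmatched, then $p$ and $p'$ have their first choices and no pair blocks. Otherwise the two acceptable pairs of the gadget outside $M$ are disjoint. Hence $\beta(M)\leq1$.

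Conversely, a matching $M$ that matches all anchors contains a perfect matching of every cycle, and so defines an assignment. As all signals are matched with anchors, every clause has an unmatched agent $q_\omega$. If the literal at $\omega$ were false, all $k$ agents of $S_\omega$ would want $q_\omega$. So $\beta(M)<k$ implies that every clause is satisfied.
\end{claimproof}

\medskip\noindent\textbf{The full instance.}
The core has $4k\nu$ anchors. Let $T=4k^2\nu$. For each $i\in\{0,1,2\}$, with $i$ taken modulo 3, the instance $I$ contains
\begin{itemize}
\item a copy $D_i$ of the core,
\item open carousels $P_i$ and $R_{i,1},\dots,R_{i,T}$, and
\item agents $z_{i,0},z_{i,1},\dots,z_{i,T}$.
\end{itemize}
Distribute $z_{i,1},\dots,z_{i,T}$ among the anchors of $D_i$, giving $k$ to each, and let $g(i,t)$ be the anchor that receives $z_{i,t}$. Each anchor appends its $k$ agents to the end of its list. The remaining lists are given below, where $[\,\cdots]$ stands for an agent's list within its own open carousel:
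\begin{align*}
o(P_i)&:\ e(P_{i+1})\ \ [\,\cdots]\\
e(P_i)&:\ [\,\cdots]\ \ o(P_{i-1})\\
h(P_i)&:\ z_{i,0}\ \ [\,\cdots]\ \ h(R_{i,1})\\
z_{i,0}&:\ h(R_{i,1})\ \ e(R_{i,1})\ \ h(P_i)\\
h(R_{i,1})&:\ h(P_i)\ \ [\,\cdots]\ \ z_{i,0}\\
h(R_{i,t})&:\ [\,\cdots]\ \ z_{i,t-1} &&(2\leq t\leq T)\\
e(R_{i,t})&:\ [\,\cdots]\ \ z_{i,t-1} &&(1\leq t\leq T)\\
o(R_{i,t})&:\ z_{i,t}\ \ [\,\cdots] &&(1\leq t\leq T)\\
z_{i,t}&:\ g(i,t)\ \ h(R_{i,t+1})\ \ e(R_{i,t+1})\ \ o(R_{i,t}) &&(1\leq t<T)\\
z_{i,T}&:\ g(i,T)\ \ o(R_{i,T}).
\end{align*}
Each hub ranks at most two external agents, and each inlet and outlet ranks one, so the lists in the carousels have length at most $2k$. The $z$-agents have lists of length at most $4\leq2k$, and the core agents have lists of length at most $k+2\leq2k$. The instance has $O(k^3\nu)$ agents and can be built in polynomial time.

The three carousels $P_i$ form a ring. Its odd length will force $z_{i,1}$ to take its last choice for at least one $i$. This effect then travels along $R_{i,2},R_{i,3},\dots$, until every anchor of $D_i$ is wanted by $k$ agents.

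\begin{claim}
\label{cl:start}
If $M$ is a matching of $I$ with $\beta(M)<k$, then $\{o(R_{i,1}),z_{i,1}\}\in M$ for some $i$.
\end{claim}
\begin{claimproof}{cl:start}
Among the three pairs $\{o(P_j),e(P_{j+1})\}$, there are two that are both in $M$ or both outside $M$. Any two of these pairs are consecutive on the ring. So for some $i$, the inlet and the outlet of $P_i$ are either both matched outside or both not matched outside. In the second case $o(P_{i-1})$ wants $e(P_i)$, which is its first choice. By (R3), $h(P_i)$ is not matched inside.

Nor is $h(P_i)$ unmatched. Otherwise $h(R_{i,1})$, which ranks it first, would want it, contrary to Lemma \ref{lem:unmatched}(a). Two cases remain.

\emph{Case 1: $h(P_i)$ is matched with $z_{i,0}$.} These two agents are the only external agents ranked by the hub or the inlet of $R_{i,1}$. So neither the hub nor the inlet of $R_{i,1}$ is matched outside. Both are wanted by $z_{i,0}$, who has its last choice. By (R1), $o(R_{i,1})$ is matched outside.

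\emph{Case 2: $h(P_i)$ is matched with $h(R_{i,1})$.} Then $h(P_i)$ has its last choice, and by Lemma \ref{lem:unmatched}(a) it blocks with at least $k-1$ inner agents of $P_i$. It also wants $z_{i,0}$. Since $\beta(M)<k$, the agent $z_{i,0}$ must have a partner that it prefers to $h(P_i)$, and the only one available is $e(R_{i,1})$. So the hub and the inlet of $R_{i,1}$ are both matched outside. By (R2), so is $o(R_{i,1})$.

In both cases the partner of $o(R_{i,1})$ is $z_{i,1}$, the only external agent on its list.
\end{claimproof}

\begin{claim}
\label{cl:sound}
If $\OPT(I)<k$, then $B$ is satisfiable.
\end{claim}
\begin{claimproof}{cl:sound}
Let $\beta(M)<k$ and take $i$ from Claim \ref{cl:start}. Suppose that $\{o(R_{i,t}),z_{i,t}\}\in M$, where $1\leq t<T$. Then $z_{i,t}$ wants the hub and the inlet of $R_{i,t+1}$. Neither of them is matched outside, because they rank no other external agent. By (R1), $\{o(R_{i,t+1}),z_{i,t+1}\}\in M$. By induction, all of $z_{i,1},\dots,z_{i,T}$ are matched with outlets.

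Consequently, no agent of $D_i$ has a partner outside $D_i$. Moreover, every anchor of $D_i$ is wanted by $k$ of the $z$-agents, so it must be matched. The restriction of $M$ to $D_i$ is therefore a matching of the core that matches all anchors, and each of its blocking pairs also blocks $M$. By Claim \ref{cl:core}, $B$ is satisfiable.
\end{claimproof}

\begin{claim}
\label{cl:compl}
If $B$ is satisfiable, then $\OPT(I)\leq1$.
\end{claim}
\begin{claimproof}{cl:compl}
In each $D_i$, take the matching from Claim \ref{cl:core}. Add the pairs $\{h(P_i),z_{i,0}\}$ and $\{o(R_{i,t}),z_{i,t}\}$ for all $i$ and $1\leq t\leq T$. Exactly one agent of each open carousel is now matched, and it has its first choice. Match the other $2k$ agents as in Lemma \ref{lem:carousel}(b). Since $k\geq2$, this uses no deleted pair. No pair within an open carousel blocks the resulting matching $M$.

Apart from pairs within a core or within a carousel, there are four kinds of acceptable pairs outside $M$, and none of them blocks:
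\begin{itemize}
\item in $\{o(P_i),e(P_{i+1})\}$, the inlet is matched inside and ranks $o(P_i)$ last;
\item in $\{h(P_i),h(R_{i,1})\}$, the agent $h(P_i)$ has its first choice;
\item in $\{z_{i,t-1},h(R_{i,t})\}$ and $\{z_{i,t-1},e(R_{i,t})\}$, the carousel agent is matched inside and ranks $z_{i,t-1}$ last;
\item in $\{z_{i,t},g(i,t)\}$, the anchor is matched with a signal, which it prefers.
\end{itemize}
All blocking pairs thus lie within the cores, and $\beta(M)\leq1$.
\end{claimproof}

If $B$ is satisfiable, then $\OPT(I)\leq1$ by Claim \ref{cl:compl}. Otherwise $\OPT(I)\geq k$ by Claim \ref{cl:sound}, and Proposition \ref{prop:cut} gives $\OPT(I)=k$.
\end{proof}

This classifies the decision problem for all values of its two parameters. The case $k=0$ is solved by Irving's algorithm.

\begin{corollary}
\label{cor:dichotomy}
Fix integers $k\geq1$ and $d\geq1$, and consider \KM\ with lists of length at most $d$. If $d\leq2k+1$, then every instance is a yes-instance. If $d\geq2k+2$, then the problem is {\sf NP}-complete.
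\end{corollary}
\begin{proof}
The first statement follows from Proposition \ref{prop:cut}. The problem is in {\sf NP}, because $\beta(M)$ can be computed in polynomial time. If $d\geq2k+2$, then $1\leq k<\lfloor d/2\rfloor$, so deciding whether $\OPT\leq k$ separates the two cases of Theorem \ref{thm:bounded}.
\end{proof}

\section{Approximation Results}
\label{sec:approx}

\subsection{Polynomial Time}

\begin{corollary}
\label{cor:threshold}
For every fixed $d\geq4$, \MM\ with lists of length at most $d$ has a polynomial-time $\lfloor d/2\rfloor$-approximation algorithm, and has none with a smaller ratio unless ${\sf P}={\sf NP}$. With complete lists, it has no polynomial-time $n^{1-\varepsilon}$-approximation algorithm for any fixed $\varepsilon\in(0,1)$, unless ${\sf P}={\sf NP}$.
\end{corollary}
\begin{proof}
As in \cite{gm}, return a stable matching if Irving's algorithm finds one. Otherwise $\OPT\geq1$, and the matching of Proposition \ref{prop:cut} is a $\lfloor d/2\rfloor$-approximation. For the lower bounds, note that a $\rho$-approximation $M$ has $\beta(M)\leq\rho$ whenever $\OPT\leq1$. Computing one would therefore separate the two cases of Theorem \ref{thm:bounded} if $\rho<\lfloor d/2\rfloor$, and those of Theorem \ref{thm:unbounded} if $\rho=n^{1-\varepsilon}$.
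\end{proof}

\subsection{Quasi-Polynomial Time}
\label{sec:qp}

The threshold $\lfloor d/2\rfloor$ might suggest that, for complete lists, a gap of about $n/2$ is {\sf NP}-hard. We now show that no linear gap is {\sf NP}-hard, unless {\sf NP} has quasi-polynomial-time algorithms. The idea is to shorten the lists by asking questions about an optimal matching. We choose the questions so that few answers are negative, which allows us to try all possible answer sequences.

\begin{lemma}
\label{lem:additive}
There is an algorithm that takes an instance $I$ and integers $\kappa\geq1$ and $\Delta$ with $8\kappa\leq\Delta\leq n$, runs in time $n^{O(\kappa(n/\Delta)^2\log n)}$, and, if $\OPT(I)\leq\kappa$, returns a matching $M$ with $\beta(M)\leq\OPT(I)+\Delta$.
\end{lemma}
\begin{proof}
Let $M^*$ be an optimal matching and suppose that $\beta(M^*)\leq\kappa$. We first describe a procedure that may ask questions about $M^*$.

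The procedure maintains a set $H$ of \emph{live} pairs, initially $E$. It also maintains a set $F$ of pairs and a set $X$ of agents, both initially empty. The operation $\mathrm{cut}(u,w)$ adds $u$ to $X$ and removes from $H$ every pair $\{u,x\}$ with $x=w$ or $w\succ_u x$. We will apply it only when $M^*(u)\succ_u w$. The only other operation moves a pair of $bp(M^*)$ from $H$ to $F$. Hence the following statements always hold.
\begin{enumerate}[label=(I\arabic*)]
\item $M^*\subseteq H$, the matching $M^*$ matches all of $X$, and $F\subseteq bp(M^*)$.
\item Every matching $M\subseteq H$ that matches all of $X$ has $bp(M)\subseteq H\cup F$.
\end{enumerate}
For (I2), note that an acceptable pair $\{u,x\}$ outside $H\cup F$ was removed by a cut at one of its agents, say $u$. Then $u\in X$, and $u$ prefers all its remaining live partners to $x$.

While some agent is in more than $\Delta$ live pairs, the procedure performs a \emph{round}. At the start of a round, each such agent $v$ becomes \emph{active}. We draw arcs $(v,u)$ to its $\Delta$ best live partners $u$, and we let $w_v$ be its next best live partner. An arc $(v,u)$ disappears when $\{v,u\}$ leaves $H$ or $v$ becomes inactive. After each question has been processed, every active agent with fewer than $\Delta/2$ outgoing arcs becomes inactive. The round ends when nobody is active.

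Let $m(u)$ be the current number of arcs entering $u$. Call an arc $(v,u)$ \emph{early} if $v$ is among the $\lceil m(u)/2\rceil$ tails of these arcs that $u$ likes best. At least half of all arcs are early. So, as long as the round lasts, there is an active agent at least half of whose outgoing arcs are early, and this agent has at least $\Delta/4$ early outgoing arcs. Let $v$ be the first such agent in a fixed order, and ask whether $M^*(v)\succ_v w_v$.
\begin{itemize}
\item If the answer is yes, perform $\mathrm{cut}(v,w_v)$ and make $v$ inactive.
\item If the answer is no, it comes with the set $bp_v(M^*)$. In $M^*$, the agent $v$ wants the head $u$ of each of its current arcs. For each such $u$, if $\{v,u\}\in bp_v(M^*)$, move this pair to $F$. Otherwise $M^*(u)\succ_u v$, and we perform $\mathrm{cut}(u,v)$. Now $v$ has no outgoing arcs, so it becomes inactive.
\end{itemize}

\begin{claim}
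\label{cl:count}
The procedure asks at most $2n^2$ questions, and at most $L=\lceil16(n/\Delta)^2(1+\log n)\rceil$ of the answers are negative.
\end{claim}
\begin{claimproof}{cl:count}
An agent that is active in a round either ends the round with at most $\Delta$ live pairs, or loses more than $\Delta/2$ live pairs during it. An agent that is active in round $j$ was active in all earlier rounds, so $n>\Delta+(j-1)\Delta/2$. There are thus at most $2n/\Delta$ rounds, each with at most $n$ questions.

Consider a negative answer for $v$. At least $\Delta/4-\kappa\geq\Delta/8$ early arcs $(v,u)$ lead to the operation $\mathrm{cut}(u,v)$. For each of them, $m(u)$ falls from some value $m\geq1$ to at most $\lceil m/2\rceil-1<m/2$. Within a round, $m(u)$ is at most $n$ and never increases, so this happens at most $1+\log n$ times for each $u$. Each round therefore has at most $8(n/\Delta)(1+\log n)$ negative answers.
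\end{claimproof}

When the procedure stops, every agent is in at most $\Delta$ live pairs. Give each live pair a weight equal to the number of its agents in $X$, and compute a maximum-weight matching $M\subseteq H$. By (I1), $M$ matches all of $X$. By (I1) and (I2), $\beta(M)\leq\Delta+\beta(M^*)$.

It remains to dispense with $M^*$. The answers are determined by the positions of at most $L$ negative answers among at most $2n^2$ questions, together with at most $\kappa$ agents for each negative answer. There are at most $(2n^2+1)^L(n+1)^{\kappa L}=n^{O(\kappa L)}$ possibilities. Run the procedure with each of them. The bound on the number of questions does not depend on the answers being true, so every run takes polynomial time and produces some matching. Return one with the smallest value of $\beta$. One of the runs uses the true answers, so the returned matching meets the bound.
\end{proof}

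\begin{theorem}
\label{thm:qp}
Given an {\sc sri} instance with $n$ agents and an integer $r$ with $1\leq r\leq n$, an $(n/r)$-approximation for \MM\ can be computed in time $n^{O(r^3\log n)}$.
\end{theorem}
\begin{proof}
If $n<10r^2$, examine all matchings, of which there are at most $n^n=n^{O(r^2)}$. Otherwise, return a stable matching if there is one. In the remaining case $\OPT\geq1$. Put $\kappa=r$ and $\Delta=\lfloor n/r\rfloor-1$. Since $n/r\geq10r$, we have $\Delta\geq8\kappa$ and $n/\Delta\leq2r$. Compute the matchings of Proposition \ref{prop:cut} and Lemma \ref{lem:additive}, and return the better one. This takes time $n^{O(r^3\log n)}$.

If $\OPT>r$, the first matching has $\beta\leq n/2\leq(n/r)\OPT$. If $1\leq\OPT\leq r$, the second has $\beta\leq\OPT+\Delta\leq(\Delta+1)\OPT\leq(n/r)\OPT$.
\end{proof}

\begin{corollary}
\label{cor:qp}
For every constant $c>0$ and all sufficiently large $n$, an $(n/\log^c n)$-approximation can be computed in time $2^{(\log n)^{O(1)}}$. Hence distinguishing $\OPT\leq1$ from $\OPT>n/\log^c n$ is not {\sf NP}-hard, unless every problem in {\sf NP} can be solved in quasi-polynomial time.
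\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:qp} with $r=\lceil\log^c n\rceil$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For every fixed bound $d\geq4$ on the list length, it is {\sf NP}-hard to tell an instance that needs at most one blocking pair per agent from an instance that is as unstable as the bound permits. The cut-based algorithm of Glitzner and Manlove thus has the best possible ratio for such lists, unless ${\sf P}={\sf NP}$. Table \ref{tab:results} sets our bounds beside the earlier ones.

\begin{table}[!htb]
\centering
\small
\caption{Bounds for \MM, where $d$ bounds the list length. The inapproximability entries concern polynomial time and assume ${\sf P}\neq{\sf NP}$.}
\label{tab:results}
\begin{tabular}{lll}
\toprule
 & Glitzner and Manlove \cite{gm} & This paper\\
\midrule
Hardness of deciding $\OPT\leq1$ & $d\geq10$ & $d\geq4$ (tight)\\
Hardness of deciding $\OPT\leq k$ & $d$ exponential in $k$ & $d\geq2k+2$ (tight)\\
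Excluded ratios, fixed $d$ & below 2, for $d\geq10$ & below $\lfloor d/2\rfloor$, for $d\geq4$ (tight)\\
Excluded ratios, complete lists & below 2 & $n^{1-\varepsilon}$\\
Largest $\OPT$ with $n$ agents & $\Omega(\log n)$ and $O(n)$ & exactly $\lfloor(n-1)/2\rfloor$\\
\bottomrule
\end{tabular}
\end{table}

We leave two questions open.
\begin{enumerate}
\item Is there a polynomial-time $o(n)$-approximation algorithm for \MM? Theorem \ref{thm:qp} needs time $n^{O(\log n)}$ already for the ratio $\delta n$ with a small constant $\delta$.
\item Our gadgets contain nearly complete graphs on $2k+1$ agents. What is the approximation threshold when the graph of acceptable pairs is planar, or has large girth?
\end{enumerate}

\end{document}
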